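\documentclass{llncs}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{hyperref}

\newtheorem{observation}{Observation}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\dotpr}[2]{\langle #1 , #2 \rangle}
\newcommand{\dist}[1]{\lVert #1 \rVert}
\newcommand{\prob}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Extremal slabs of $l_p$ balls and the limits of bounded locality sensitive hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A hash function $\floor{\dotpr{v}{x}}$ on $l_p^d$ has no false negatives exactly when $v$ lies in the dual unit ball. Its false positives are governed by the least $T$ such that $\prob{|\dotpr{v}{x}|\le\alpha}\le T\alpha$ for all unit vectors $x$ and all $\alpha>0$. Wygocki gave distributions of $v$ with $T=\Oc(d^{\max\{1/2,1-1/p\}})$, and the hidden constant enters the exponent of his nearest neighbor algorithm. We show how small this constant can be. For fixed $p$ and $d\to\infty$, the optimal $T$ is asymptotic to $\sqrt{2d/\pi}$ for $p\in[1,2]$ and to $d/2$ for $p=\infty$. For $2<p<\infty$ we determine it up to a factor of $1.054$.

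We also prove a comparison of slabs which holds for every width and every dimension $d\ge2$. Let $v$ be uniform in the $l_r^d$ ball, $1<r<\infty$, and let $r'=r/(r-1)$. Then $\prob{|\dotpr{v}{x}|\le\alpha}$ is Schur concave in $(|x_i|^{\min\{r,r'\}})_i$ and Schur convex in $(|x_i|^{\max\{r,r'\}})_i$. Both exponents are optimal. This extends Aliev's theorem on sections of the cube to all $r\ge2$, and a version for independent coordinates refines Proschan's peakedness theorem. We deduce Wygocki's conjecture on random points of the dual sphere, for the surface measure and for the cone measure, in the latter case with the best constant up to a factor of $1-1/d$.
\end{abstract}

\section{Introduction}

Many locality sensitive hash functions are obtained by rounding a scalar product with a random vector, $h(x)=\floor{\dotpr{v}{x}}$. Two points are reported as similar if their hashes differ by at most one. A false negative is a pair at distance at most $1$ which is not reported, and a false positive is a distant pair which is. In $l_p^d$, false negatives are impossible precisely when $\dist{v}_q\le 1$, where $1/p+1/q=1$. We call such a random vector \emph{bounded}.

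A bounded vector gives few false positives if $\dotpr{v}{x}$ is rarely small. We measure this by the \emph{anti-concentration constant}
\[
T_p(v)=\sup_{\dist{x}_p=1}\ \sup_{\alpha>0}\ \frac{\prob{|\dotpr{v}{x}|\le\alpha}}{\alpha}.
\]
Wygocki~\cite{wygocki} estimated it for a random point of a cube and of a Euclidean sphere. He pointed out that constant factors matter here, since they end up in the exponent of the running time. As the next candidate he proposed a random point of the $l_q$ sphere, and he conjectured that it satisfies $T_p=\Oc(\sqrt d)$ for $p\in[1,2]$.

This leaves two questions. How good is the proposed distribution, and how good can any bounded distribution be? The first one is geometric: among the central slabs of a given width relative to the $l_q$ ball, we must find the one that covers the most volume. We find it for all $q$, all dimensions and all widths. For the second question we prove lower bounds and give constructions which match them asymptotically for $p\le 2$ and $p=\infty$, and nearly match them in between. The constructions do not use the dual ball. For $p<2$ we take random signs with a little noise, and for $p>2$ we take coordinates with density proportional to $e^{-|t|^p}$, as for the \emph{primal} ball.

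\section{Related Work}

\subsection{The anti-concentration measures}

The bounds of \cite{wygocki} are $T_p\le2\sqrt3\,d^{\max\{1/2,1-1/p\}}$ for a scaled cube, and $T_p\le d^{1-1/p}$ for a scaled Euclidean sphere and $p\ge2$. The powers of $d$ cannot be lowered. This follows from the known order of the $1$-summing constant of $l_p^d$ \cite{gordon}, because $\E|\dotpr{v}{x}|\ge\dist{x}_p/(2T_p(v))$.

Proschan~\cite{proschan} proved that $\prob{|\dotpr{v}{x}|\le\alpha}$ is Schur concave in $(|x_i|)_i$ if the $v_i$ are i.i.d., symmetric and log-concave. Chan, Park and Proschan~\cite{cpp} treated dependent coordinates. Majorization of powers of the weights, with a conjugate exponent, appears in a theorem of Yu~\cite{yu} on sums of independent \emph{positive} variables. From Proschan we borrow the plan of changing two weights at a time and differentiating.

As $\alpha\to0$, slabs turn into central sections; see the survey \cite{survey}. These are usually studied with the normal vector normalized in $l_2$. For $r\le2$ the section volume of the $l_r$ ball $B_r^d$ is then Schur monotone in $(x_i^2)_i$ \cite{mixtures}. For $r>2$ this fails in general: the maximal section is orthogonal to $e_1+e_2$ for the cube \cite{ball} and for $r>10^{15}$ \cite{resilience}; see also \cite{koenig}. We will use the following combination of the theorems of Meyer and Pajor~\cite{mp} and Ball~\cite{ball}: for $r\in[1,\infty]$ and every linear hyperplane $H$,
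\begin{equation}\label{eq:mpb}
|B_r^d\cap H|\le\sqrt2\,|B_r^{d-1}|.
\end{equation}
For the cone measure, this already gives the order of magnitude conjectured in \cite{wygocki}, but it does not give the extremal direction or the best constant.

Our normalization, by the dual norm, was considered for the cube by Aliev~\cite{aliev}. Confirming a conjecture of B\'ar\'any and Frankl, he showed that the quantity $\dist{x}_1|B_\infty^d\cap x^\perp|/\dist{x}_2$ is largest on the diagonal. His proof uses the convexity of the intersection body, which yields a bound in terms of the $l_1$ norm. We are not aware of a counterpart with the dual norm for $2<r<\infty$.

\subsection{The nearest neighbors}

Pacuk et al.~\cite{pacuk} turned bounded hash functions into data structures for the $c$-approximate nearest neighbor without false negatives. Suppose that pairs at distance at least $c$ are reported with probability at most $\tau/c<1$. Up to factors depending on $d$, one gets either preprocessing time $\Oc(n^{1+\ln3/\ln(c/\tau)})$ and expected query time $\Oc(\log n)$, or preprocessing time $\Oc(n\log n)$ and expected query time $\Oc(n^{\ln3/\ln(3c/\tau)})$ \cite{wygocki}. Other methods, due to Pagh~\cite{pagh}, Ahle~\cite{ahle} and Wei~\cite{wei}, handle constant $c$ in the Hamming space and in $l_p$ for $p\le2$. Our subject is the hash functions themselves, and we do not improve on the running times of those methods.

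\section{Our contribution}

Let $T_p^*(d)$ be the infimum of $T_p(v)$ over all bounded random vectors in $\R^d$, with no assumption of independence or symmetry. For $2<p<\infty$ put
\[
L_p=\max\Big\{\frac1{(q+1)^{1/q}},\ \frac{2^{1+1/p}(q+1)}{(2q+1)^{1+1/q}}\Big\},\qquad
U_p=\frac1{\Gamma(1+\frac1p)}\Big(\frac{\Gamma(\frac{q+1}p)}{\Gamma(\frac1p)}\Big)^{1/q}.
\]

\begin{theorem}\label{th:opt}
Fix $p\in[1,\infty]$ and let $d\to\infty$.
\begin{enumerate}
\item If $p\le2$, then $T_p^*(d)=(1+o(1))\sqrt{2d/\pi}$.
\item If $p=\infty$, then $T_p^*(d)=(1+o(1))\,d/2$.
\item If $2<p<\infty$, then $L_p-o(1)\le T_p^*(d)/d^{1-1/p}\le U_p+o(1)$, and $U_p<1.054\,L_p$.
\end{enumerate}
\end{theorem}

The upper bound in case 3 comes from the next theorem, which is our main geometric result. We write $x\prec_s y$ if $(|x_i|^s)_i$ is majorized by $(|y_i|^s)_i$.

\begin{theorem}\label{th:slab}
Let $d\ge2$, $1<r<\infty$, $r'=r/(r-1)$, $a=\min\{r,r'\}$ and $b=\max\{r,r'\}$. Let $v$ be uniform in $B_r^d$. For all $\alpha>0$ and $x,y\in\R^d$,
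\begin{align}
x\prec_a y&\ \Longrightarrow\ \prob{|\dotpr{v}{x}|\le\alpha}\ge\prob{|\dotpr{v}{y}|\le\alpha},\label{eq:a}\\
x\prec_b y&\ \Longrightarrow\ \prob{|\dotpr{v}{x}|\le\alpha}\le\prob{|\dotpr{v}{y}|\le\alpha}.\label{eq:b}
\end{align}
For each $d$ and $r$, the statement becomes false if $a$ is increased or $b$ is decreased.
\end{theorem}

The proof also covers a class of product measures. For $\rho\ge1$, call an even $C^1$ function $V$ on $\R$ \emph{$\rho$-regular} if on $(0,\infty)$ it is $C^2$ and satisfies $V'>0$ and $1/\rho\le tV''(t)/V'(t)\le\rho$.

\begin{theorem}\label{th:prod}
Let $v_1,\dots,v_d$ be i.i.d.\ with density proportional to $e^{-V}$, where $V$ is $\rho$-regular. Then \eqref{eq:a} and \eqref{eq:b} hold with $a=1+1/\rho$ and $b=1+\rho$.
\end{theorem}

For $\rho=1$ this is the rotation invariance of the Gaussian measure, and as $\rho\to\infty$ the exponent in \eqref{eq:a} tends to Proschan's.

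Finally, we evaluate the proposal of \cite{wygocki}. Put $\one=(1,\dots,1)$ and
\[
\Lambda_{p,d}=2d^{1/p-1/2}\,\frac{|B_q^d\cap\one^\perp|}{|B_q^d|}\quad(p\le2),\qquad\quad
\Lambda_{p,d}=2\,\frac{|B_q^{d-1}|}{|B_q^d|}\quad(p\ge2).
\]

\begin{theorem}\label{th:dual}
Let $d\ge2$ and $p\in[1,\infty]$. Let $v$ be uniform in $B_q^d$, and let $\theta$ and $\sigma$ be drawn from the cone measure and the surface measure on its boundary.
\begin{enumerate}
\item $T_p(v)=\Lambda_{p,d}$ and $(1-1/d)\Lambda_{p,d}\le T_p(\theta)\le\Lambda_{p,d}$.
\item If $p\le2$, then $\Lambda_{p,d}\le\sqrt{2d}$.
\item If $p\le2$, then $T_p(\sigma)\le24\Lambda_{p,d}$. For fixed $p\le 2$ and $d\to\infty$, also $T_p(\sigma)\le(1+o(1))\Lambda_{p,d}$.
\end{enumerate}
\end{theorem}

Thus the conjecture holds for both measures. The table compares the asymptotic values of $T_p/d^{\max\{1/2,1-1/p\}}$, rounded to three decimal places.
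\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{l|cccccc}
$p$ & $1$ & $3/2$ & $2$ & $3$ & $4$ & $\infty$\\\hline
bound of \cite{wygocki} & 3.464 & 3.464 & 1 & 1 & 1 & 1\\
dual ball & 1.382 & 0.905 & 0.798 & 0.845 & 0.877 & 1\\
our construction & 0.798 & 0.798 & 0.798 & 0.629 & 0.577 & 0.5\\
our lower bound & 0.798 & 0.798 & 0.798 & 0.625 & 0.571 & 0.5
\end{tabular}
\end{center}
Theorems \ref{th:slab} and \ref{th:prod} are proved in Section~\ref{sec:slab}, Theorem~\ref{th:dual} in Section~\ref{sec:dual}, and Theorem~\ref{th:opt} in Sections \ref{sec:lower} and~\ref{sec:upper}.

\section{Definitions}

Throughout, $1/p+1/q=1$. The volume of a set in its own dimension is $|\cdot|$, and $\dist{X}_{L_s}=(\E|X|^s)^{1/s}$ for a real random variable $X$. A standard normal variable is denoted by $g$. The \emph{cone measure} is the law of $v/\dist{v}_q$ for $v$ uniform in $B_q^d$. The \emph{surface measure} is the normalized $(d-1)$-dimensional area on the boundary of $B_q^d$.

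A nonnegative vector $\xi$ is \emph{majorized} by $\eta$ if it can be obtained from $\eta$ by permutations and finitely many transfers. A transfer moves two coordinates towards each other and preserves their sum. If $\dist{x}_s=1$, then $d^{-1/s}\one\prec_s x\prec_s e_1$.

We call a function $M:\R\to\R$ \emph{sign-preserving} if it is odd and $M(t)\ge0$ for $t>0$.

\section{The slab inequality}\label{sec:slab}

When the normal vector of a slab moves, the change of volume is determined by the centroids of the two bounding sections. In the plane these centroids are midpoints of chords, so we begin by locating those.

\begin{lemma}[Midpoints of chords]\label{lem:mid}
Let $V$ be $\rho$-regular, $x_1\ge x_2>0$ and $t>0$. Suppose that the line $x_1v_1+x_2v_2=t$ meets $D_h=\{v\in\R^2:V(v_1)+V(v_2)\le h\}$ in a segment of positive length with midpoint $m$. Then $m_1,m_2>0$ and
\[
(x_1/x_2)^{1/\rho}\le m_1/m_2\le(x_1/x_2)^{\rho}.
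\]
\end{lemma}
\begin{proof}
The endpoints are $m\pm\lambda(x_2,-x_1)$ with $\lambda>0$, and $V(v_1)+V(v_2)=h$ at both. With $\Psi(y,z)=V(y+z)-V(y-z)$, this gives
\begin{equation}\label{eq:psi}
\Psi(m_1,\lambda x_2)=\Psi(m_2,\lambda x_1).
\end{equation}
For $z>0$ the sign of $\Psi(y,z)$ is that of $y$. So $m_1$ and $m_2$ have the same sign, which is positive because $t>0$.

For $y,z>0$ both partial derivatives of $\Psi$ are positive. We claim that
\[
Q(y,z):=\frac{z\,\partial_z\Psi}{y\,\partial_y\Psi}
=\frac zy\cdot\frac{V'(y+z)+V'(y-z)}{V'(y+z)-V'(y-z)}\in[1/\rho,\rho].
\]
As $\Psi(y,z)=\Psi(z,y)$, we have $Q(y,z)Q(z,y)=1$, so it suffices to consider $y>z$. Put
\[
s=\frac12\ln\frac{y+z}{y-z},\qquad s'=\frac12\ln\frac{V'(y+z)}{V'(y-z)}.
\]
Then $Q=\tanh s/\tanh s'$, and regularity gives $s/\rho\le s'\le\rho s$. The claim follows because $\tanh$ is increasing and concave on $[0,\infty)$ and vanishes at $0$.

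Now regard $\Psi$ as a function of $(\ln y,\ln z)$ and apply the mean value theorem to \eqref{eq:psi}. We get $\ln(m_1/m_2)=Q\ln(x_1/x_2)$, with $Q$ taken at an intermediate point.
\qed
\end{proof}

The coordinates of a point in a ball are dependent, so we cannot pass to higher dimensions by convolution. We use the following substitute, which adds one coordinate at a time.

\begin{lemma}[Adding a coordinate]\label{lem:add}
Let $1<r<\infty$, $z(w)=(1-|w|^r)^{1/r}$ and $k,\beta\ge0$. If $M$ is bounded, measurable and sign-preserving, then so is
\[
\widetilde M(t)=\int_{-1}^1z(w)^k\,M\Big(\frac{t-\beta w}{z(w)}\Big)\,dw.
\]
\end{lemma}
\begin{proof}
Substituting $-w$ for $w$ shows that $\widetilde M$ is odd. Fix $t>0$ and put $Y(w)=(t-\beta w)/z(w)$. If $t\ge\beta$, then $Y\ge0$ and we are done. Otherwise
\[
Y'=-\frac{\beta+Yz'}{z}=-\frac{\beta-t\,\mathrm{sgn}(w)|w|^{r-1}}{z^{r+1}}<0,
\]
so $Y$ is a decreasing bijection from $(-1,1)$ onto $\R$. Changing variables,
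\[
\widetilde M(t)=\int_0^\infty M(y)\big(G(y)-G(-y)\big)\,dy,\quad\text{where }
G(Y(w))=\frac{z(w)^{k+1}}{\beta+Y(w)z'(w)}.
\]
Let $y>0$ and define $w_\pm$ by $Y(w_\pm)=\pm y$. Then $w_->0$ and
\[
Y(-w_-)=\frac{t+\beta w_-}{z(w_-)}>\frac{\beta w_--t}{z(w_-)}=y>Y(w_-).
\]
Hence $|w_+|<w_-$. Since $z$ is even and concave, $z(w_+)\ge z(w_-)$ and $|z'(w_+)|\le-z'(w_-)$. In particular $0<\beta+yz'(w_+)\le\beta-yz'(w_-)$. Therefore $G(y)\ge G(-y)$.
\qed
\end{proof}

\begin{proof}[of Theorems \ref{th:slab} and \ref{th:prod}]
For the ball take $V(t)=|t|^r$. It is $\rho$-regular with $\rho=b-1$, and $a=1+1/\rho$. By symmetry we may assume that the weights are nonnegative, and consider a single transfer between $x_1^s$ and $x_2^s$, where $s\in\{a,b\}$. In the interior of such a transfer $x_1>x_2>0$, and $x$ moves in the direction
\[
\dot x=(-x_2^{s-1},\,x_1^{s-1},\,0,\dots,0).
\]
Let $\phi$ be an even $C^1$ function which is nondecreasing on $[0,\infty)$ and has bounded derivative. The derivative of $\E\phi(\dotpr{v}{x})$ in the direction $\dot x$ is $\E[\dotpr{v}{\dot x}\phi'(\dotpr{v}{x})]$. Put $\ell(v)=-\dotpr{v}{\dot x}$ when proving \eqref{eq:a}, and $\ell(v)=\dotpr{v}{\dot x}$ when proving \eqref{eq:b}. It suffices to show that
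\begin{equation}\label{eq:goal}
\E\big[\ell(v)\,\phi'(\dotpr{v}{x})\big]\ge0.
\end{equation}
Indeed, we then integrate along the transfer and let $\phi$ increase to the indicator of $\{|t|>\alpha\}$.

The linear form $\ell$ depends only on $v_1$ and $v_2$. By Lemma~\ref{lem:mid} it is nonnegative at the midpoint of every chord of $D_h$ on a line $x_1v_1+x_2v_2=t>0$. Consider the image of the signed measure $\ell(v)\,dv$ on $D_h$ under $v\mapsto x_1v_1+x_2v_2$. Its density at $t$ is the length of the chord, times the value of $\ell$ at the midpoint, divided by $(x_1^2+x_2^2)^{1/2}$. So this density is bounded and sign-preserving.

\emph{The ball.} Let $M_k$ be the density of the image of $\ell(v)\,dv$ on $B_r^k$ under $v\mapsto\sum_{i\le k}x_iv_i$. We have just seen that $M_2$ is sign-preserving. The slice of $B_r^{k+1}$ at $v_{k+1}=w$ is $z(w)B_r^k$, so by scaling
\[
M_{k+1}(t)=\int_{-1}^1z(w)^k\,M_k\Big(\frac{t-x_{k+1}w}{z(w)}\Big)\,dw.
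\]
By Lemma~\ref{lem:add}, $M_d$ is sign-preserving. So is $\phi'$, hence $\int M_d\,\phi'\ge0$, which is \eqref{eq:goal}.

\emph{The product measure.} Define $M_k$ in the same way from the law of $(v_1,\dots,v_k)$. As $e^{-V(v_1)-V(v_2)}=\int e^{-h}1_{D_h}(v)\,dh$, the function $M_2$ is sign-preserving. It is integrable, because log-concave variables have finite moments. If $x_{k+1}=0$, then $M_{k+1}=M_k$. Otherwise the density $f$ of $x_{k+1}v_{k+1}$ is even and decreasing on $(0,\infty)$, and for $t>0$
\[
M_{k+1}(t)=\int_0^\infty M_k(y)\big(f(t-y)-f(t+y)\big)\,dy\ge0.
\]
Again \eqref{eq:goal} follows.

\emph{Optimality of the exponents.} Let $v$ be uniform in $B_r^d$ and let $x$ be supported on the first two coordinates. The maximum of $\dotpr{v}{x}$ is $\dist{x}_{r'}$. Its density at $0$ is proportional to $1/\dist{x}_r$, because the central chord of $B_r^2$ orthogonal to $x$ has length $2\dist{x}_2/\dist{x}_r$. Take $x=2^{-1/s}(e_1+e_2)\prec_s y=e_1$. If the conclusion of \eqref{eq:a} holds for all $\alpha$, then $\dist{x}_{r'}\le1$ and $\dist{x}_r\le1$, that is, $s\le a$. If the conclusion of \eqref{eq:b} holds for all $\alpha$, then both norms are at least $1$, that is, $s\ge b$.
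\qed
\end{proof}

Dividing \eqref{eq:a} and \eqref{eq:b} by $\alpha$ and letting $\alpha\to0$, we obtain two bounds for sections.

\begin{corollary}
If $d\ge2$, $2\le r<\infty$ and $\dist{x}_2=1$, then
\[
|B_r^d\cap x^\perp|\le\min\Big\{\frac{d^{1/r'-1/2}}{\dist{x}_{r'}}\,|B_r^d\cap\one^\perp|,\ \ \frac{|B_r^{d-1}|}{\dist{x}_r}\Big\}.
\]
\end{corollary}
The first bound is attained on the diagonal, and becomes Aliev's theorem as $r\to\infty$. The second is attained whenever $x$ has at most two nonzero coordinates.

\section{The dual ball and its sphere}\label{sec:dual}

In this section we prove Theorem~\ref{th:dual}. We write $u=1/q$ and $\Lambda=\Lambda_{p,d}$. Let $X$ have i.i.d.\ coordinates with density $e^{-|t|^q}/(2\Gamma(1+u))$, or uniform on $[-1,1]$ if $q=\infty$.

\begin{proof}[of parts 1 and 2]
Let $1<p<\infty$ and apply Theorem~\ref{th:slab} with $r=q$. On the unit sphere of $l_p$, the probability $\prob{|\dotpr{v}{x}|\le\alpha}$ is largest at $d^{-1/p}\one$ if $p\le2$, and at $e_1$ if $p\ge2$. By continuity this extends to $p=1$ and $p=\infty$. The density of $\dotpr{v}{x}$ is even and log-concave, so its maximum is its value at $0$, namely $|B_q^d\cap x^\perp|/(\dist{x}_2|B_q^d|)$. Hence $T_p(v)=\Lambda$.

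We can write $v=R\theta$, where $R\in[0,1]$ is independent of $\theta$ and $\prob{R\le s}=s^d$. Therefore $T_p(\theta)\le T_p(v)\le T_p(\theta)\,\E R^{-1}=\frac d{d-1}T_p(\theta)$.

For part 2 we use \eqref{eq:mpb} and the identity
\begin{equation}\label{eq:vol}
2\,\frac{|B_q^{d-1}|}{|B_q^d|}=\frac{\Gamma(1+du)}{\Gamma(1+u)\,\Gamma(1+(d-1)u)}.
\end{equation}
Let $\psi=(\ln\Gamma)'$. The logarithm of \eqref{eq:vol} is $\int_0^u\big(\psi(1+s+(d-1)u)-\psi(1+s)\big)\,ds$. Since $\psi'(y)\le1/(y-\frac12)$ for $y\ge1$, and $u\le\frac12$, the integrand is at most $\ln(1+2(d-1)u)\le\ln d$. So $\Lambda\le\sqrt2\,d^{1/p-1/2+u}=\sqrt{2d}$.
\qed
\end{proof}

For Euclidean unit vectors $x$, the density of $\dotpr{X}{x}$ at $0$ is proportional to $|B_q^d\cap x^\perp|$. So for fixed $p$, \eqref{eq:vol} and the local limit theorem give
\[
\frac{\Lambda}{\sqrt d}\to\sqrt{\frac2\pi}\,\frac{\dist{X_1}_{L_q}}{\dist{X_1}_{L_2}}\quad(p\le2),\qquad\quad
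\frac{\Lambda}{d^{1-1/p}}\to\frac{u^u}{\Gamma(1+u)}\quad(p\ge2).
\]
These are the entries of the table. In view of Theorem~\ref{th:opt}, the dual ball is asymptotically suboptimal for every $p<2$.

\begin{proof}[of part 3]
For $q=\infty$ the two measures coincide, so let $2\le q<\infty$. We use two standard facts \cite{nr}. The density of the surface measure with respect to the cone measure is proportional to $W(\theta)=(\sum_i|\theta_i|^{2q-2})^{1/2}$. Moreover $X=N\theta$, where $N=\dist{X}_q$ is independent of $\theta$, and $N^q$ has the gamma distribution with shape $k=d/q$.

If $q>d$, then $W(\theta)\le1$ and
\[
\E W(\theta)\ge\E W(\theta)^2\ge\E\sum_i|\theta_i|^{2q}=\frac{1+u}{1+k}\ge\frac12.
\]
So the density is at most $2$, and $T_p(\sigma)\le2\Lambda$.

Now let $q\le d$. Fix $x$ with $\dist{x}_p=1$, $\alpha>0$ and $\lambda>1$. Put $n=(\lambda k)^u$ and $E=\{|\dotpr{X}{x}|\le n\alpha\}$. Let $Z$ have the gamma distribution with shape $k+1-u$, so that $\prob{Z\le\lambda k}=\E[N^{q-1}1_{N\le n}]/\E N^{q-1}$. Since $W(X)=N^{q-1}W(\theta)$,
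\[
\prob{|\dotpr{\sigma}{x}|\le\alpha}\,\prob{Z\le\lambda k}\le\frac{\E[W(X)1_E]}{\E W(X)}.
\]
By unimodality, $\prob{E\mid X_i=s}$ is a nonincreasing function of $|s|$. So $1_E$ is nonpositively correlated with each $|X_i|^{2q-2}$, and hence with $W(X)^2$. The Schwarz inequality now gives $\E[W(X)1_E]\le\dist{W(X)}_{L_2}\prob{E}$. By part 1 and the bound $\Gamma(k+1-u)\le k^{1-u}\Gamma(k)$,
\[
\prob{E}\le\Lambda\alpha n\,\E N^{-1}=\Lambda\alpha n\,\frac{\Gamma(k-u)}{\Gamma(k)}\le\Lambda\alpha\,\lambda^u\frac d{d-1}.
\]
Finally, $\E|X_1|^s=\Gamma((s+1)u)/\Gamma(u)$, so H\"older's inequality yields
\[
\frac{\E W(X)^2}{(\E W(X))^2}\le\frac{\E W(X)^4}{(\E W(X)^2)^2}\le1+\frac{\Gamma(u)\Gamma(4-3u)}{d\,\Gamma(2-u)^2}\le1+\frac{8q}d.
\]
Here we used $\Gamma(u)\le q$, $\Gamma(4-3u)\le6$ and $\Gamma(2-u)^2\ge\pi/4$. Altogether,
\[
T_p(\sigma)\le\Lambda\cdot\frac d{d-1}\cdot\frac{\lambda^u\sqrt{1+8q/d}}{\prob{Z\le\lambda k}}.
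\]
For $\lambda=4$, Markov's inequality gives $\prob{Z\le\lambda k}\ge\frac12$, and the bound is at most $24\Lambda$. For fixed $q$ and $\lambda>1$, this probability tends to $1$ as $d\to\infty$. Letting $\lambda\to1$ gives the second claim.
\qed
\end{proof}

\section{The lower bounds}\label{sec:lower}

For $p\le2$ the difficult vectors $x$ are spread over all coordinates.

\begin{lemma}[Dense vectors]\label{lem:dense}
Fix $p\in[1,2]$. In each dimension there is a random vector $x$ with $\dist{x}_p=1$ such that for every $t>0$
\[
\liminf_{d\to\infty}\ \inf_{v\in B_q^d}\ \prob{|\dotpr{v}{x}|\le t/\sqrt d}\ge\prob{|g|\le t}.
\]
\end{lemma}
\begin{proof}
For $p=2$ take $x$ uniform on the sphere. Then $\sqrt d\dotpr{v}{x}$ has the law of $\dist{v}_2\sqrt d\,x_1$, and $\sqrt d\,x_1$ converges in law to $g$.

For $p<2$ take $x_i=d^{-1/p}\varepsilon_i$ with independent uniform signs $\varepsilon_i$. Then $\sqrt d\dotpr{v}{x}=\sum c_i\varepsilon_i$, where $c_i=d^{1/2-1/p}v_i$. We have $\sum c_i^2\le1$ and $\max|c_i|\le d^{1/2-1/p}\to0$. By the central limit theorem, every sequence of such sums has a subsequence converging in law to $sg$ for some $s\in[0,1]$. This implies the claim.
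\qed
\end{proof}

Averaging over a bounded random vector $v$, we find a fixed $x$ which shows that $T_p(v)\ge\sqrt d\,(\prob{|g|\le t}-o(1))/t$. Letting $t\to0$ gives the lower bound in case 1 of Theorem~\ref{th:opt}.

For $p>2$ we test vectors with one or two nonzero coordinates. We need a known inequality (see \cite{lyz}), whose short proof we include.

\begin{observation}\label{obs:moment}
Let $1\le q<\infty$. Every probability density $f$ on $\R$ with a finite $q$-th moment satisfies
\[
\Big(\int|t|^qf\Big)^{1/q}\int f^2\ge\frac{q+1}{(2q+1)^{1+1/q}}.
\]
\end{observation}
\begin{proof}
The density $f_0=\frac{q+1}{2q}(1-|t|^q)_+$ has $\int|t|^qf_0=\frac1{2q+1}$ and $\int f_0^2=\frac{q+1}{2q+1}$. By scaling, assume that $f$ has the same $q$-th moment. Then $\int ff_0\ge\frac{q+1}{2q}\int(1-|t|^q)f=\int f_0^2$. The Schwarz inequality gives $\int f^2\ge\int f_0^2$.
\qed
\end{proof}

\begin{lemma}[Sparse vectors]
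We have $T_\infty^*(d)\ge d/2$. For fixed $2<p<\infty$ we have $T_p^*(d)\ge(L_p-o(1))\,d^{1-1/p}$.
\end{lemma}
\begin{proof}
Let $v$ be bounded with $T_p(v)=\kappa d^{1/q}<\infty$, and put $y=d^{1/q}v$. Then $\frac1d\sum|y_i|^q\le1$. Testing $x=e_i$ gives $\prob{|y_i|\le s}\le\kappa s$, so $\E|y_i|^q\ge\kappa^{-q}/(q+1)$. Hence $\kappa\ge(q+1)^{-1/q}$. This is the first term of $L_p$, and it settles $p=\infty$.

Testing $x=2^{-1/p}(e_i-e_j)$ gives $\prob{|y_i-y_j|\le s}\le2^{-1/p}\kappa s$ for $i\ne j$. Let $\delta=d^{-1/2}$, and let $f$ be the average of the uniform densities on the $d$ intervals $[y_i,y_i+\delta]$. For every outcome, $(\int|t|^qf)^{1/q}\le1+\delta$. On the other hand,
\[
\E\int f^2=\frac1{d^2\delta^2}\sum_{i,j}\E(\delta-|y_i-y_j|)_+\le\frac1{d\delta}+\frac1{\delta^2}\int_0^\delta2^{-1/p}\kappa s\,ds=\frac1{\sqrt d}+\frac{\kappa}{2^{1+1/p}}.
\]
Observation~\ref{obs:moment} now yields the second term of $L_p$.
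\qed
\end{proof}

The lower bounds cannot be avoided by giving up linearity, as long as one function has to serve all distances.

\begin{observation}[Nonlinear functions]
Let $F:l_p^d\to\R$ be a jointly measurable random $1$-Lipschitz function. If $\prob{|F(x)-F(y)|\le\alpha\dist{x-y}_p}\le T\alpha$ for all $x\ne y$ and $\alpha>0$, then $T\ge T_p^*(d)$.
\end{observation}
\begin{proof}
By the theorems of Rademacher and Fubini, there is a point $y$ at which $F$ is almost surely differentiable. The vector $v=\nabla F(y)$ is bounded. For $\dist{x}_p=1$, Fatou's lemma gives
\[
\prob{|\dotpr{v}{x}|<\alpha}\le\liminf_{n\to\infty}\prob{|F(y+x/n)-F(y)|\le\alpha/n}\le T\alpha.
\]
Hence $T_p(v)\le T$.
\qed
\end{proof}

\section{The improved hash functions}\label{sec:upper}

The random signs of \cite{pacuk} have the largest possible variance, but their sums have atoms. The uniform variables of \cite{wygocki} remove the atoms and lose two thirds of the variance. For $p<2$, a small uniform perturbation of the signs has both advantages.

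\begin{lemma}[The construction for $p<2$]\label{lem:small}
Fix $p\in[1,2)$ and $\eta>0$. Let $X_i=\varepsilon_i+\eta\xi_i$, where the $\varepsilon_i$ are uniform signs, the $\xi_i$ are uniform on $[-1,1]$, and all are independent. Then $v=X/((1+\eta)d^{1/q})$ is bounded, and $T_p(v)\le(1+\eta+o(1))\sqrt{2d/\pi}$.
\end{lemma}
\begin{proof}
Boundedness is clear. Let $\dist{x}_p=1$ and $s_0=d^{1/2-1/p}$. We must show that $\prob{|\dotpr{X}{x}|\le\alpha}\le(1+o(1))\sqrt{2/\pi}\,\alpha/s_0$, uniformly in $x$ and $\alpha$.

Put $K=2/\eta$, and suppose first that $\dist{x}_2\ge Ks_0$. By \eqref{eq:mpb} for the cube, the density of $\eta\dotpr{\xi}{x}$ is at most $1/(\sqrt2\eta\dist{x}_2)$. Conditioning on the signs, we bound the probability by $\alpha/(\sqrt2s_0)$, which suffices.

Suppose now that $\dist{x}_2<Ks_0$. Obtain $y$ from $x$ by zeroing the $m=\lceil\sqrt d\rceil$ coordinates of largest absolute value. Then $\dist{x-y}_p\le m^{1/p-1/2}Ks_0=o(1)$. Hence
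\[
\dist{y}_2\ge s_0\dist{y}_p\ge(1-o(1))s_0,\qquad\dist{y}_\infty\le Ks_0/\sqrt m=o(\dist{y}_2).
\]
It is enough to bound the density of $\dotpr{X}{y}$, because $\dotpr{X}{x-y}$ is independent of it. Let $\varphi(t)=\cos t\cdot\sin(\eta t)/(\eta t)$ be the characteristic function of $X_1$, and put $J(s)=\sqrt s\int|\varphi|^s$. As in \cite{ball}, we use Fourier inversion and H\"older's inequality with the exponents $s_i=\dist{y}_2^2/y_i^2$, for $y_i\ne0$. The density is at most
\[
\frac1{2\pi}\int\prod_i|\varphi(y_it)|\,dt\le\frac1{2\pi\dist{y}_2}\prod_iJ(s_i)^{1/s_i}.
\]
The function $\varphi$ is square integrable, and $|\varphi|$ is bounded away from $1$ outside any neighborhood of $0$. By Laplace's method, $J(s)\to\sqrt{2\pi/\E X_1^2}\le\sqrt{2\pi}$ as $s\to\infty$. Since $\min_i s_i\to\infty$ uniformly in $x$, the density is at most $(1+o(1))/(\sqrt{2\pi}s_0)$.
\qed
\end{proof}

\begin{lemma}[The construction for $p\ge2$]\label{lem:large}
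Put $U_2=\sqrt{2/\pi}$ and $U_\infty=1/2$. For fixed $p\in[2,\infty]$ we have $T_p^*(d)\le(U_p+o(1))\,d^{1-1/p}$.
\end{lemma}
\begin{proof}
For $p<\infty$, let the $X_i$ be i.i.d.\ with density $e^{-|t|^p}/(2\Gamma(1+1/p))$. If $\dist{x}_p=1$, then $x\prec_pe_1$. So Theorem~\ref{th:prod} with $\rho=p-1$ gives
\[
\prob{|\dotpr{X}{x}|\le\alpha}\le\prob{|X_1|\le\alpha}\le\alpha/\Gamma(1+1/p).
\]
For $p=\infty$, let the $X_i$ be uniform on $[-1,1]$. The same bound follows by conditioning on all coordinates except one with $|x_i|=1$.

Fix $\eta>0$ and put $n=(1+\eta)\dist{X_1}_{L_q}d^{1/q}$. By the law of large numbers, $\dist{X}_q\le n$ with probability $1-o(1)$. Let $v$ be $X/n$ conditioned on this event. It is bounded, and
\[
T_p(v)\le\frac{(1+o(1))\,n}{\Gamma(1+1/p)}=(1+\eta+o(1))\,U_p\,d^{1/q}.
\]
Since $\eta$ is arbitrary, the lemma follows.
\qed
\end{proof}

The only remaining claim of Theorem~\ref{th:opt} is the following.

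\begin{observation}
For $2<p<\infty$ we have $U_p<1.054\,L_p$.
\end{observation}
\begin{proof}
Let $t=1/p\in(0,\frac12)$, and let $L'$ and $L''$ be the two terms in the definition of $L_p$. As $q\le2$ and $\ln\Gamma$ is convex,
\begin{align*}
\ln\frac{U_p}{L'}&=\frac1q\ln\frac{\Gamma(1+t+qt)}{\Gamma(1+t)}-\ln\Gamma(1+t)\\
&\le\frac12\ln\Gamma(1+3t)-\frac32\ln\Gamma(1+t)=:A(t).
\end{align*}
The function $A$ is convex on $[0,\frac12]$. Indeed, $A''=\frac32\sum_{n\ge1}\big(3(n+3t)^{-2}-(n+t)^{-2}\big)$ and $(n+3t)/(n+t)\le\frac53<\sqrt3$. Next,
\[
\ln\frac{L''}{L'}=(1+t)\ln2+(2-t)\ln\frac{2-t}{3-t}
\]
has second derivative $(2-t)^{-1}(3-t)^{-2}>0$. So it lies above its tangent at $\frac12$, which is $B(t)=\frac32\ln\frac65-(\ln\frac{10}3-\frac25)(\frac12-t)$. Direct evaluation gives
\[
A(0)=0,\quad A(\tfrac16)<0.0522,\quad B(\tfrac16)>0,\quad A(\tfrac12)-B(\tfrac12)<0.0501.
\]
By convexity, $A<0.0522$ on $[0,\frac16]$ and $A-B<0.0522$ on $[\frac16,\frac12]$. Finally, $e^{0.0522}<1.054$.
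\qed
\end{proof}

We now return to hashing, and add a random shift as in \cite{datar}. Put $U_p=\sqrt{2/\pi}$ also for $p<2$.

\begin{corollary}[Probability of false positives]
Fix $p\in[1,\infty]$ and let $d\to\infty$. There is a random function $h(x)=\floor{\dotpr{v}{x}+\zeta}$ with bounded $v$ such that for all $x\neq y$
\[
\prob{|h(x)-h(y)|\le1}\le\frac{\tau}{\dist{x-y}_p},\qquad\tau=\Big(\frac32U_p+o(1)\Big)d^{\max\{1/2,1-1/p\}}.
\]
For $p\le2$, no joint distribution of a bounded $v$ and a shift $\zeta$ gives a smaller leading constant.
\end{corollary}
\begin{proof}
If $\zeta$ is uniform on $[0,1]$ and independent of $v$, the probability equals
\begin{equation}\label{eq:fp}
\int_1^2\prob{|\dotpr{v}{x-y}|\le\alpha}\,d\alpha .
\end{equation}
This is at most $\frac32T_p(v)/\dist{x-y}_p$, and Theorem~\ref{th:opt} gives the first claim.

For an arbitrary pair $(v,\zeta)$, fix $x-y$ and choose $y$ uniformly from $[-N,N]^d$. Given $v\ne0$ and $\zeta$, the fractional part of $\dotpr{v}{y}+\zeta$ tends to the uniform distribution as $N\to\infty$. For $v=0$ the shift is irrelevant. So \eqref{eq:fp} is still at most $\tau/\dist{x-y}_p$. Now let $x-y$ be $\sqrt d/t$ times the random vector of Lemma~\ref{lem:dense}. By Fatou's lemma, $\liminf\tau/\sqrt d\ge t^{-1}\int_1^2\prob{|g|\le\alpha t}\,d\alpha$. This tends to $\frac32\sqrt{2/\pi}$ as $t\to0$.
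\qed
\end{proof}

In the running times of \cite{wygocki}, for fixed $p<2$ and large $d$, the value $\tau=4\sqrt3\sqrt d\approx6.93\sqrt d$ can therefore be replaced by $1.2\sqrt d$. No hash function of the above form achieves $1.19\sqrt d$. For $p=\infty$, the value $2d$ can be replaced by $(3/4+o(1))\,d$.

\section{Conclusion and Future Work}

We found the extremal slabs of a given relative width in all $l_r$ balls, and the asymptotically best anti-concentration constant of a bounded vector for $p\in[1,2]$ and $p=\infty$. For $2<p<\infty$ we have not determined that constant, and a gap of less than $5.4\%$ remains. Our lower bound in this range tests only vectors with at most two nonzero coordinates, so a wider class of vectors may narrow the gap.

It would also be interesting to know whether Theorem~\ref{th:slab} extends to the Orlicz balls $\{\sum_iV(v_i)\le1\}$ with $\rho$-regular $V$. Lemma~\ref{lem:mid} gives this in the plane, but our induction on the dimension uses homogeneity.

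\end{document}
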